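\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{{\mathds R}}
\newcommand{\Z}{{\mathds Z}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Short Proof of the Nonlinear Bahadur Representation]{A Short Proof of the Nonlinear Bahadur Representation for Quantiles of Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62G30; 62G09; 60G10}
\keywords{quantiles; Bahadur representation; strong mixing; block bootstrap}

\begin{abstract} Sharipov and Wendler obtained a nonlinear Bahadur representation for quantiles of stationary sequences with summable strong mixing coefficients. We derive it from one variance bound and the limit of one bivariate distribution function. Neither Ghosh's lemma nor a central limit theorem is used. The same proof gives the representation for the circular block bootstrap, with no condition on the block length.
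\end{abstract}

\maketitle

\section{Representation and Limits of Quantiles}

Consider a stationary real sequence $(X_n)_{n\in\Z}$ with marginal distribution function $F$, and fix $p\in(0,1)$. Write
\begin{equation*}
t_p:=F^{-1}(p):=\inf\{t\in\R: F(t)\geq p\},\qquad F_n(t):=\frac1n\sum_{i=1}^n\mathds{1}_{\{X_i\leq t\}}.
\end{equation*}
A Bahadur representation expresses the error $F_n^{-1}(p)-t_p$ of the sample quantile, up to a remainder of smaller order, as a function of the average $F_n(t_p)$. For independent data, Bahadur (1966) bounded the remainder almost surely. Ghosh (1971) found that a positive derivative at the single point $t_p$ suffices for a bound in probability. Nondifferentiable $F$ were treated by de Haan and Taconis-Haantjes (1979) and by Ghosh and Sukhatme (1981).

Under strong mixing, almost sure representations for smooth $F$ are due to Babu and Singh (1978), Yoshihara (1995), Sun (2006) and Wendler (2011). Our subject is the main theorem of Sharipov and Wendler (2012), their Theorem 1. It covers nondifferentiable $F$ and asks only that the following coefficients be summable.

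\begin{defi} For $k\geq0$, the $k$-th strong mixing coefficient of $(X_n)_{n\in\Z}$ is
\begin{equation*}
\alpha(k):=\sup\big\{|P(A\cap B)-P(A)P(B)|: A\in\sigma(X_i,\,i\leq0),\ B\in\sigma(X_i,\,i\geq k)\big\}.
\end{equation*}
\end{defi}

We state the theorem in this section and its bootstrap version in Section 2. All proofs are in Section 3. Given $M,\rho>0$, define
\begin{equation*}
g(x):=M|x|^\rho\sgn(x),\qquad\text{so that}\qquad g^{-1}(y)=\left(\frac{|y|}{M}\right)^{\frac1\rho}\sgn(y).
\end{equation*}

\begin{theo}[Sharipov and Wendler]\label{theo1} Suppose that $\sum_{k=1}^\infty\alpha(k)<\infty$ and that
\begin{equation}\label{local}
F(t_p+h)-F(t_p)=g(h)+o(|h|^\rho)\qquad\text{as }h\rightarrow0.
\end{equation}
Then
\begin{equation*}
F_n^{-1}(p)-t_p=g^{-1}\big(p-F_n(t_p)\big)+R_n\qquad\text{with}\qquad R_n=o_P(n^{-\frac1{2\rho}}).
\end{equation*}
\end{theo}

The original proof follows Ghosh (1971). It takes tightness from the central limit theorem for mixing sequences, carries an estimate for the increments of $F_n$ through $g^{-1}$, and verifies the two crossing conditions of Ghosh's lemma. That lemma in turn needs a truncation and a grid argument. The other short route to such representations is the convexity method, see Hjort and Pollard (1993, Section 3B) for independent data and $\rho=1$. It needs an expansion of the criterion function, a lemma that makes pointwise convergence uniform, and a lemma that compares minimizers.

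Our proof does not estimate the remainder at all. The classical way to find the limit law of a quantile, used by Smirnov (1949), is the equivalence
\begin{equation}\label{switch}
F_n^{-1}(p)\leq x\iff p\leq F_n(x).
\end{equation}
We apply it to the \emph{joint} distribution function of the rescaled quantile and $\sqrt n(p-F_n(t_p))$. This shows that every limit law of the pair is that of $(g^{-1}(W),W)$ for some $W$, and the continuous mapping theorem gives the representation.

The equivalence \eqref{switch} and the small variance of local increments of $F_n$ are ingredients that we share with Ghosh and with Sharipov and Wendler. Reading an $o_P$ statement off a degenerate joint limit is a device known from the functional delta method, see van der Vaart and Wellner (1996, Section 3.9). Here it is applied to two real variables, so no empirical process theory enters.

A central limit theorem is needed only to identify $W$. By Ibragimov (1962), if $\sum_k\alpha(k)<\infty$, then $\sigma^2:=\lim_{n\rightarrow\infty}n\var F_n(t_p)$ exists and $\sqrt n(F(t_p)-F_n(t_p))$ converges in distribution to $N(0,\sigma^2)$, the point mass at $0$ if $\sigma=0$. This yields the second theorem of Sharipov and Wendler:

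\begin{theo}\label{theo2} In the setting of Theorem \ref{theo1}, the law of $n^{\frac1{2\rho}}(F_n^{-1}(p)-t_p)$ converges weakly to that of $g^{-1}(W)$, where $W\sim N(0,\sigma^2)$.
\end{theo}

\section{Circular Block Bootstrap for Quantiles}

Consistency of the bootstrap for quantiles goes back to Bickel and Freedman (1981) for independent data, and to Sun and Lahiri (2006) for strongly mixing data. For nonregular distributions under independence, see Huang, Sen and Shao (1996) and Knight (1998).

Like Sharipov and Wendler, we use the scheme of Politis and Romano (1992). Place $X_1,\ldots,X_n$ on a circle and fix a block length $l=l_n\in\{1,\ldots,n\}$. From the $n$ arcs of $l$ consecutive observations, draw $b=\lfloor n/l\rfloor$ arcs independently and uniformly. Let $F_n^\star$ be the empirical distribution function of the $bl$ values drawn. The symbols $P^\star$, $E^\star$, $\var^\star$ refer to the draws given the data, while $P$, $E$, $\var$ refer to data and draws together.

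\begin{theo}\label{theo3} In the setting of Theorem \ref{theo1}, for any block lengths $1\leq l_n\leq n$,
\begin{equation*}
F_n^{\star-1}(p)-t_p=g^{-1}\big(p-F_n^\star(t_p)\big)+R_n^\star\qquad\text{with}\qquad R_n^\star=o_P(n^{-\frac1{2\rho}}).
\end{equation*}
\end{theo}

This is Theorem 3 of Sharipov and Wendler without their assumption $\frac1l+\frac ln\rightarrow0$. (The error term in their hypothesis is printed as $o(h)$. We read it as in \eqref{local}, which is what their proof uses.) The assumption can be dropped because our proof does not call on a bootstrap central limit theorem.

Such a theorem is needed to decide whether the bootstrap is consistent, that is, to find the limit of
\begin{equation*}
\Delta_n:=\sup_{t\in\R}\left|P^\star\big(F_n^{\star-1}(p)-F_n^{-1}(p)\leq t\big)-P\big(F_n^{-1}(p)-t_p\leq t\big)\right|.
\end{equation*}
Let $\Phi$ be the standard normal distribution function. We use the following case of Theorem 2 of Radulovi\'c (1996): if $\sum_k\alpha(k)<\infty$, $\sigma>0$ and $\frac1l+\frac ln\rightarrow0$, then
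\begin{equation}\label{radulovic}
\sup_{x\in\R}\left|P^\star\big(\sqrt{bl}(F_n^\star(t_p)-F_n(t_p))\leq x\big)-\Phi(x/\sigma)\right|\rightarrow0\quad\text{in probability.}
\end{equation}
With it we recover Corollaries 1 and 2 of Sharipov and Wendler, in essentially their way.

\begin{cor}\label{cor1} In the setting of Theorem \ref{theo1}, let $\sigma>0$ and $\frac1l+\frac ln\rightarrow0$. If $\rho=1$, then $\Delta_n\rightarrow0$ in probability. If $\rho\neq1$, then $\Delta_n$ converges in distribution to a nonconstant random variable.
\end{cor}

Their Corollary 3, deduced from their Theorem 4, asserts that $\Delta_n\rightarrow0$ almost surely when $\rho=1$, under additional conditions on $\alpha(k)$ and $l_n$ only. We do not reprove this almost sure supplement, because it requires more of $F$ than a derivative at $t_p$:

\begin{prop}\label{prop1} Let $p=\frac12$. For any sequence of block lengths, there are independent, identically distributed observations with $F'(t_p)=1$ and $P(\Delta_n\rightarrow0)<1$.
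\end{prop}

\section{Proofs}

We write $\Rightarrow$ for convergence in distribution. Besides Slutsky's lemma and the continuous mapping theorem, we use two textbook facts. First, a tight sequence of real random variables has a subsequence that converges in distribution (Helly). Second, random vectors in $\R^2$ converge in distribution to a given vector if their distribution functions converge to its distribution function on a product of two dense subsets of $\R$.

For an interval $I$, possibly unbounded, let $F(I)$, $F_n(I)$ and $F_n^\star(I)$ denote the mass of $I$ under the respective distribution.

\begin{lem}\label{lem1} If $\sum_k\alpha(k)<\infty$, there is a bounded function $v$ on $[0,1]$ with $v(q)\rightarrow v(0)=0$ as $q\rightarrow0$, such that for all $n$ and all intervals $I$
\begin{equation}\label{moments}
EF_n(I)=F(I),\qquad n\var F_n(I)\leq v(F(I)).
\end{equation}
\end{lem}

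\begin{proof} We use the indicator case of the variance bound of Rio (1993), which can be checked directly. Let $q=F(I)$. The covariance of $\mathds{1}_{\{X_0\in I\}}$ and $\mathds{1}_{\{X_k\in I\}}$ is $P(X_0\in I,X_k\in I)-q^2$, which is at most $q$ and at most $\alpha(k)$. Hence \eqref{moments} holds with
\begin{equation*}
v(q):=2\sum_{k=0}^\infty\min\{q,\alpha(k)\}.
\end{equation*}
This function is bounded, and it tends to $0$ with $q$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}] By \eqref{local}, $F$ is continuous at $t_p$, so $F(t_p)=p$. Put
\begin{gather*}
U_n:=\sqrt n\big(p-F_n(t_p)\big),\qquad V_n:=n^{\frac1{2\rho}}\big(F_n^{-1}(p)-t_p\big),\\
G_n(t):=\sqrt n\big(F_n(t_p+tn^{-\frac1{2\rho}})-F_n(t_p)\big).
\end{gather*}
For fixed $t$, \eqref{local} and \eqref{moments} give $EG_n(t)\rightarrow g(t)$ and $\var G_n(t)\rightarrow0$, so $G_n(t)\rightarrow g(t)$ in probability. By \eqref{moments}, $EU_n^2$ is bounded, so every subsequence has a further subsequence along which $U_n\Rightarrow W$ for some $W$. Along it, by \eqref{switch} and Slutsky's lemma,
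\begin{align*}
P(V_n\leq t,\ U_n\leq u)&=P(U_n\leq G_n(t),\ U_n\leq u)\\
&\rightarrow P(W\leq g(t),\ W\leq u)=P(g^{-1}(W)\leq t,\ W\leq u)
\end{align*}
whenever $g(t)$ and $u$ avoid the countably many atoms of $W$. Thus $(V_n,U_n)\Rightarrow(g^{-1}(W),W)$, and by continuous mapping
\begin{equation*}
n^{\frac1{2\rho}}R_n=V_n-g^{-1}(U_n)\Rightarrow g^{-1}(W)-g^{-1}(W)=0.
\end{equation*}
The limit is the same constant for every subsequence, so the whole sequence tends to $0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}] By Ibragimov's theorem, $U_n\Rightarrow W\sim N(0,\sigma^2)$ along the whole sequence. We have just seen that this implies $V_n\Rightarrow g^{-1}(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}] The proof of Theorem \ref{theo1} applies to any random distribution functions that satisfy \eqref{moments}. So it suffices to check \eqref{moments} for $F_n^\star$, with $5v$ in place of $v$.

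Each observation lies in exactly $l$ arcs, so $E^\star F_n^\star(I)=F_n(I)$ and $EF_n^\star(I)=F(I)=:q$. Let $S_j$ be the sum of $\mathds{1}_{\{X_i\in I\}}-q$ over the $j$-th arc. An arc consists of at most two stretches of the original sequence, of total length $l$. Lemma \ref{lem1} and $(x+y)^2\leq2x^2+2y^2$ therefore give $ES_j^2\leq2lv(q)$. As the $b$ draws are independent and $n\leq2bl$,
\begin{align*}
n\var F_n^\star(I)&=n\var F_n(I)+nE\var^\star F_n^\star(I)\\
&\leq v(q)+\frac{n}{bl^2}\cdot\frac1n\sum_{j=1}^nES_j^2\leq5v(q).\qedhere
\end{align*}
\end{proof}

This completes the proofs of the three theorems. The two remaining proofs concern only $\Delta_n$.

\begin{proof}[Proof of Corollary \ref{cor1}] Let $W\sim N(0,\sigma^2)$. For $w\in\R$, the distribution function of $g^{-1}(w+W)-g^{-1}(w)$ is
\begin{equation*}
K_w(t):=\Phi\left(\frac{g(t+g^{-1}(w))-w}{\sigma}\right).
\end{equation*}
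The map $(w,t)\mapsto K_w(t)$ extends continuously to $\R\times[-\infty,\infty]$, so it is uniformly continuous for bounded $w$. In particular, $\psi(w):=\sup_t|K_w(t)-K_0(t)|$ is continuous.

Put $B_n:=\sqrt n(F_n(t_p)-F_n^\star(t_p))$. By Theorems \ref{theo1} and \ref{theo3},
\begin{equation*}
T_n:=n^{\frac1{2\rho}}\big(F_n^{\star-1}(p)-F_n^{-1}(p)\big)=g^{-1}(U_n+B_n)-g^{-1}(U_n)+r_n
\end{equation*}
with $r_n=o_P(1)$. So for every $\epsilon>0$,
\begin{multline*}
\sup_t|P^\star(T_n\leq t)-K_{U_n}(t)|\leq\sup_x|P^\star(B_n\leq x)-\Phi(x/\sigma)|\\
+P^\star(|r_n|>\epsilon)+\sup_t\big(K_{U_n}(t+\epsilon)-K_{U_n}(t)\big).
\end{multline*}
The first term on the right is $o_P(1)$ by \eqref{radulovic}, since $bl/n\rightarrow1$ and the normal law is symmetric and continuous. The second is $o_P(1)$ because its expectation tends to $0$. As $(U_n)$ is tight, the third tends to $0$ in probability as $\epsilon\rightarrow0$, uniformly in $n$. Moreover $\sup_t|P(V_n\leq t)-K_0(t)|\rightarrow0$ by Theorem \ref{theo2} and the continuity of $K_0$. Therefore
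\begin{equation*}
\Delta_n=\psi(U_n)+o_P(1)\Rightarrow\psi(W).
\end{equation*}
If $\rho=1$, then $\psi\equiv0$. If $\rho\neq1$ and $w\neq0$, the choice $t=g^{-1}(w)$ gives
\begin{equation*}
\psi(w)\geq\left|\Phi\big((2^\rho-1)w/\sigma\big)-\Phi(w/\sigma)\right|>0=\psi(0).
\end{equation*}
Since $\psi$ is continuous and $W$ has full support, $\psi(W)$ is not constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}] Let the $\xi_i$ be independent and uniform on $(-\frac12,\frac12)$, with sample median $m_n$ and bootstrap median $m_n^\star$. If $P(\Delta_n\rightarrow0)<1$ for these data, we are done. Otherwise, by Theorem \ref{theo2}, the bootstrap law of $\sqrt n(m_n^\star-m_n)$ converges to $N(0,\frac14)$ almost surely.

For $k\geq1$, cut $(2^{-k-1},2^{-k}]$ into $N_k:=\lceil(\log(k+1))^{1/4}\rceil$ half-open cells of equal length. Let $Q$ map each cell to its right endpoint, and let $Q(x)=x$ for $x\leq0$. Since $N_k\rightarrow\infty$, the variables $X_i:=Q(\xi_i)$ satisfy $F(h)=\frac12+h+o(h)$, and $t_p=0$. Since $Q$ is nondecreasing, their sample and bootstrap medians are $Q(m_n)$ and $Q(m_n^\star)$.

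By the law of the iterated logarithm for quantiles (Bahadur, 1966), almost surely $\limsup m_n\sqrt{n/\log\log n}=1/\sqrt2$. Along a random subsequence attaining this limit, $m_n$ lies in a cell with $k\sim\frac12\log_2n$. The length of that cell is at least $m_n/(2N_k)$, which has order $n^{-1/2}(\log\log n)^{1/4}$. Eventually it therefore contains $[m_n-n^{-1/2},m_n]$ or $[m_n,m_n+n^{-1/2}]$. Hence, almost surely,
\begin{equation*}
\limsup_{n\rightarrow\infty}P^\star\big(Q(m_n^\star)-Q(m_n)=0\big)\geq\Phi(2)-\tfrac12>0.
\end{equation*}
But $P(Q(m_n)=0)=0$, so $\Delta_n$ is at least half of this bootstrap probability. For the data $X_i$, we conclude that $\limsup\Delta_n>0$ almost surely.
\end{proof}

\end{document}
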